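# Dependence Control at Its Best: Optimality and Failure of Sturmian Schedules over Reversible Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence control fixes the marginal distribution of a controllable channel parameter, such as the transmit power, and chooses its temporal dependence to shorten the queue. We ask which stationary dependence structure is best when the control is independent of a reversible Markov fading process. The criterion is the effective capacity at exponent $\theta$.

(i) For two levels and all sufficiently small $\theta$, the Sturmian schedule is the unique optimum at every duty cycle. The fading may have any state space and any correlation time. We assume that its transition operator is positive definite with a spectral gap, that the capacity difference between the levels is not constant, and that the operator is compact or the capacities are bounded.

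(ii) The restriction on $\theta$ cannot be removed. For almost every duty cycle, there is a finite-state channel of this kind on which the Sturmian schedule is strictly beaten at some $\theta$. For duty cycles in $(4/9,1/2)$, a six-state birth–death channel suffices.

(iii) For any number of positive power levels over Gauss–Markov Rayleigh fading, and almost every marginal, the unique optimum is the coding of a symmetric interval exchange. This holds for large $\theta$ at any fixed correlation in $(0,1)$, and for small positive correlation at any fixed $\theta$.

## 1 Introduction

It has long been observed in queueing theory that regularity reduces delay, and Hajek made this precise for the splitting of an arrival stream [5]. For wireless channels, Sun and Jiang proposed to treat temporal dependence as a resource [1], and the proposal is developed further in [2]. They show that lowering a controllable parameter process in the supermodular order improves the decay rates of backlog and delay, and they implement the control by Markov chains built from copulas. Their theory compares two given dependence structures, but does not identify a best one.

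This paper looks for the best one. We fix the fading and the marginal of the controllable parameter, and optimize over all stationary processes. The results are as follows.

1. **With two levels and a small exponent, the optimum is Sturmian** (Theorem 1). The result is exact, and the threshold on the exponent does not depend on the duty cycle. It covers fading with a positive definite transition operator and a spectral gap, under mild further conditions.

   Sturmian sequences are known to minimize multimodular costs [5, 6] and convex pair energies [7]. They are also extremal for certain products of $2\times2$ matrices [8, 9]. Our cost is the growth rate of a product of operators in arbitrary dimension. It is a pair energy only to second order in the exponent, and the remainder need not be small compared with that energy at long range.

2. **At larger exponents, the Sturmian schedule can lose** (Theorem 2). For every duty cycle in an explicit open set of full measure, we construct a channel that satisfies the hypotheses of Theorem 1 and on which this happens. On such a channel, no dependence structure is best at all exponents.

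   For switched systems with symmetric coupling, the effect of changing the speed of a given switching signal has been studied, see [12] and its references. Here the signal itself is optimized.

3. **With many levels, the optimum is a symmetric interval exchange in two regimes** (Theorem 3). These are weakly correlated fading with a dominant mode, and Rayleigh fading at large exponents. The value is optimal for every marginal, and it is attained for almost every marginal.

   The closest work is by De Luca, Edson and Zamboni [11]. They relate Ramharter's maximization of semi-regular continuants [10], which are entries of particular $2\times2$ products, to symmetric interval exchanges.

The main tool is an exchange of tails between two schedules. This idea is borrowed from the crossing argument of Aubry and Le Daeron [13] and from the rearrangements in [10, 11], which also use the lexicographic order. We combine it with the standard desubstitution of binary words [14], carried out on operators so that self-adjointness is preserved.

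Sec. 2 sets up the model. Sec. 3 gives a criterion for optimality. Sec. 4 states the three theorems, which are proved in the appendices. Sec. 5 lists what remains open.

## 2 Preliminaries

### 2.1 Basic Concepts

The fading $(H_t)$ is a stationary reversible Markov chain. Its transition operator $Q$ acts on $L^2$ of the stationary law and is assumed positive semidefinite. We write $\Pi$ for the projection onto the constants.

A *control* is a stationary process $X=(X_t)_{t\in\mathbb Z}$ with values in $\{0,\dots,k-1\}$, independent of the fading and the arrivals. Its marginal $\pi$ is prescribed and has positive entries. The instantaneous capacity is
$$C(t)=c_{X_t}(H_t),\qquad 0\le c_a\in L^2 .$$
For power control, $H_t$ is the channel gain and $c_a(h)=W\log_2(1+P_ah)$.

Cut $[0,1)$ into consecutive half-open intervals $I_0,\dots,I_{k-1}$ of lengths $\pi_0,\dots,\pi_{k-1}$. The *symmetric interval exchange* puts them in reverse order:
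$$T(u)=u+\sum_{b>a}\pi_b-\sum_{b<a}\pi_b,\qquad u\in I_a .$$
With $U$ uniform on $[0,1)$, put $X^\pi_t=a$ when $T^tU\in I_a$. Let $\mu_\pi$ be the law of $X^\pi$. For $k=2$ and duty cycle $\alpha=\pi_1$, this is the *Sturmian control*
$$X^\pi_t=\lfloor U+(t+1)\alpha\rfloor-\lfloor U+t\alpha\rfloor ,$$
a name that we also use for rational $\alpha$.

### 2.2 Queueing Behavior

For $\theta>0$ and a word $w=w_1\cdots w_n$, put
$$Z(w)=\mathbb E\exp\Big(-\theta\sum_{t=1}^n c_{w_t}(H_t)\Big),\qquad F(w)=\log Z(w),$$
$$\kappa_X(\theta)=\limsup_{n\to\infty}\frac1n\log \mathbb E Z(X_1\cdots X_n).$$
The effective capacity [3] is $-\kappa_X(\theta)/\theta$. A control is *$\theta$-optimal* if it minimizes $\kappa_X(\theta)$ among controls with the same marginal. Uniqueness always refers to the law.

Let $\kappa^A$ be the limiting cumulant generating function of the arrivals, assumed finite, and put
$$\gamma(X)=\sup\{\theta>0:\kappa^A(\theta)+\kappa_X(\theta)<0\},\qquad \sup\emptyset=0.$$
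Under the conditions of [1, Theorem 2], see also [4], the backlog and the delay have decay rates $\gamma(X)$ and $\kappa^A(\gamma(X))$. Small exponents correspond to high load.

The function $\kappa^A+\kappa_X$ is convex and vanishes at $0$. Hence, if $X^*$ is $\theta$-optimal at $\theta=\gamma(X^*)\in(0,\infty)$, then $\gamma(X)\le\gamma(X^*)$ for every control $X$. The inequality is strict unless $X$ is also $\theta$-optimal. It therefore suffices to work at a fixed $\theta$.

### 2.3 Assumption

Write $Q=GG^*$, where $G$ maps a real Hilbert space into $L^2$ and sends a unit vector $\mathbf 1$ to the constant $1$. One choice is $G=Q^{1/2}$. Let $D_a$ be multiplication by $e^{-\theta c_a}$, and put $M_a=G^*D_aG$. Then
$$Z(w)=\langle \mathbf 1,M_{w_1}\cdots M_{w_n}\mathbf 1\rangle .$$

We let operators act on unit vectors by $\varphi\mapsto M\varphi/\|M\varphi\|$. The distance is the sine of the angle, $d(\varphi,\psi)=\|\varphi\wedge\psi\|$. For acute angles, $d\le\|\varphi-\psi\|\le\sqrt2\,d$. On any set $\Omega$ of unit vectors, this action has Lipschitz constant at most
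$$\|\Lambda^2M\|\Big/\inf_{\varphi\in\Omega}\|M\varphi\|^2, \tag{1}$$
where $\Lambda^2M(\varphi\wedge\psi)=M\varphi\wedge M\psi$.

**Assumption 1.** There is a closed set $\Omega\ni\mathbf 1$ of unit vectors, with pairwise inner products bounded below by a positive constant, that every $M_a$ maps into itself as a strict contraction.

The assumption is verified in the proofs of Theorems 1 and 3. Under it, each two-sided sequence $x$ has a past vector and a future vector, the normalized limits
$$L(x)=\lim_n M_{x_0}M_{x_{-1}}\cdots M_{x_{-n}}\mathbf 1,\qquad R(x)=\lim_n M_{x_1}\cdots M_{x_n}\mathbf 1 .$$
The convergence is uniform, and $\mathbf 1$ can be replaced by any point of $\Omega$. We use the same notation for finite pasts and futures.

## 3 Optimal Dependence

Assumption 1 is in force throughout this section.

### 3.1 Measure Reduction

For words $u,v$, the ratio $Z(uv)/(Z(u)Z(v))$ equals $\langle L,R\rangle/(\langle L,\mathbf 1\rangle\langle\mathbf 1,R\rangle)$, where $L=L(u)$ and $R=R(v)$. Thus, for some constant $C$,
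$$|F(uv)-F(u)-F(v)|\le C. \tag{2}$$
So for every stationary law $\mu$, the limit
$$\lambda(\mu)=\lim_n \frac1n\mathbb E_\mu F(X_1\cdots X_n)$$
exists, with error at most $C/n$ at stage $n$. In particular, $\lambda$ is weakly continuous. It attains a minimum $\lambda_\pi$ over the stationary laws with marginal $\pi$, and we call a law attaining it a *minimizer*.

The first proposition reduces the control problem to finding the minimizers.

**Proposition 1.** *A control $X$ with law $\mu$ has $\kappa_X(\theta)\ge\lambda(\mu)$. Equality holds if the frequency of each word in $X_1\cdots X_N$ converges to its probability uniformly over realizations. Moreover, $\inf_X\kappa_X(\theta)=\lambda_\pi$. Every random word $W$ of fixed length $n$ with expected letter frequencies $\pi$ satisfies*
$$\mathbb EF(W)\ge n\lambda_\pi-C. \tag{3}$$

*Proof.* The first claim is Jensen's inequality. For the second, cut $X_1\cdots X_N$ into blocks of length $n$, apply (2), and average over the $n$ offsets. This gives, uniformly,
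$$F(X_1\cdots X_N)\le \frac Nn\big(\mathbb E F(X_1\cdots X_n)+C\big)+o(N).$$
Now let $N\to\infty$ and then $n\to\infty$.

Given $W$, divide the circle into arcs whose lengths are the probabilities of its values. Concatenate the words visited by an irrational rotation with uniform starting point, and apply an independent uniform offset in $\{0,\dots,n-1\}$. We call this control the *concatenation* of $W$. It has marginal $\pi$, and its block frequencies converge uniformly. By (2),
$$\lambda_\pi\le\kappa_X(\theta)\le(\mathbb EF(W)+C)/n,$$
which is (3). Drawing $W$ from a minimizer and letting $n\to\infty$ identifies the infimum. ∎

### 3.2 Exchange of Tails

A *crossover* of two sequences at $t$ exchanges their entries at all times after $t$. The *cost* of the crossover at $0$ is
$$\Delta(x,y)=\log\frac{\langle L(x),R(y)\rangle\langle L(y),R(x)\rangle}{\langle L(x),R(x)\rangle\langle L(y),R(y)\rangle},$$
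and the cost at other times is defined by shifting. For two finite words, the same expression is exactly the change in the sum of their values of $F$. Note that
$$\Delta(x,y)<0\iff\langle L(x)\wedge L(y),\,R(x)\wedge R(y)\rangle>0. \tag{4}$$

The next proposition shows that crossovers cannot improve a minimizer.

**Proposition 2.** *If $x$ and $y$ lie in the support of a minimizer, then every finite succession of crossovers applied to $(x,y)$ has nonnegative total cost.*

*Proof.* Suppose the total cost is $-2\delta<0$. Put $u=x_{-m}\cdots x_m$ and $v=y_{-m}\cdots y_m$, with $m$ large. By contraction, whenever one finite word contains $u$ and another contains $v$, the corresponding crossovers lower the sum of their values of $F$ by at least $\delta$.

Draw two independent words of length $n$ from the minimizer, and cut them into blocks of length $2m+1$. The number of blocks equal to $u$ in the first word is at most $n$ and has mean of order $n$. It is therefore of order $n$ with probability bounded below. The same holds for $v$ in the second word. So the smaller of the two counts has mean at least $cn$, for some $c>0$ and all large $n$.

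Pair these blocks in order, and perform the crossovers from left to right. After each pair, the remaining $u$-blocks lie intact in one word and the remaining $v$-blocks in the other. Join the two final words into a word $W$ of length $2n$. The total letter counts are unchanged, and
$$\mathbb EF(W)\le 2n\lambda_\pi-\delta cn+O(1).$$
This contradicts (3). ∎

### 3.3 Extremal Structure

Call $(x,y)$ *concordant* if $x_0>y_0$ and $x_1x_2\cdots>y_1y_2\cdots$ lexicographically.

We use one result from ergodic theory. For Lebesgue-almost every $\pi$, the map $T$ is uniquely ergodic, and the word frequencies of its codings converge uniformly [15–17]. For $k=2$, the map $T$ is a rotation, and uniform convergence holds for every $\pi$.

**Proposition 3.** *Suppose that, for every $\pi$, no minimizer has a concordant pair in its support. Then:*

- *(a) $\inf_X\kappa_X(\theta)=\lambda(\mu_\pi)$ for every $\pi$;*
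- *(b) no law other than $\mu_\pi$ is $\theta$-optimal;*
- *(c) $X^\pi$ is $\theta$-optimal for almost every $\pi$, and for every $\pi$ if $k=2$.*

*Proof.* Under a minimizer, the letter $X_0$ and the word $X_1\cdots X_n$ are countermonotone. The same is true under $\mu_\pi$. Indeed, $T$ is increasing on each $I_a$, so the coding of $u$ is lexicographically nondecreasing in $u$, and $T$ reverses the order of the intervals.

A countermonotone law on a product of two finite ordered sets is determined by its marginals. Hence $\pi$ and the law of words of length $n$ determine the law of words of length $n+1$. By induction, the minimizer is $\mu_\pi$. Now apply Proposition 1. ∎

## 4 Application

### 4.1 Two Levels

The first theorem solves the two-level problem at small exponents, however slowly the channel fades. The proof is in Appendix A.

**Theorem 1.** *Let $k=2$. Assume that $Q$ is positive semidefinite and injective, that $\|Q-\Pi\|<1$, and that $c_1-c_0$ is not almost surely constant. Assume also that $Q$ is compact or that $c_0,c_1$ are bounded.*

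*Then there is $\theta_0>0$ such that, for every $0<\theta\le\theta_0$ and every $\alpha\in(0,1)$, the Sturmian control is the unique $\theta$-optimal control with duty cycle $\alpha$.*

The conditions on $Q$ hold for Gauss–Markov Rayleigh fading and for Gaussian copula chains with correlation in $(0,1)$. They hold for irreducible reversible finite chains with positive eigenvalues. With bounded capacities, they also hold for the Fréchet chains $Q=\beta I+(1-\beta)\Pi$ with $0<\beta<1$.

**Remark 1.** The optimum lies outside both classes of controls considered in [1]. It is not below independence in the supermodular order, since $\mathbb E X_0X_n$ comes arbitrarily close to $\alpha>\alpha^2$ for suitable $n\ge1$. For irrational $\alpha$, it is not a Markov chain of any order.

### 4.2 Loss of Optimality

One might expect the Sturmian control to remain optimal at every exponent. The second theorem shows that this fails for almost every duty cycle. We use continued fraction notation, and the proof is in Appendix B.

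**Theorem 2.** *Suppose that*
$$\min(\alpha,1-\alpha)=[0;a_1,\dots,a_{n-1},t]\quad\text{with } n\ge2 \text{ and real } t>4 .$$
*Then there are a finite-state channel satisfying the hypotheses of Theorem 1, with $c_0=0$, and an exponent $\theta$ at which some control with duty cycle $\alpha$ has strictly larger effective capacity than the Sturmian control.*

*For $4/9<\alpha<1/2$, the fading can be taken to be a birth–death chain on six states, with $c_1$ monotone in the state.*

These duty cycles form an open set of full measure. It contains every irrational $\alpha$ for which $\min(\alpha,1-\alpha)$ has a partial quotient at least $4$ after the first.

**Corollary 1.** *On the channel of Theorem 2, no control with duty cycle $\alpha$ is $\theta$-optimal for all $\theta>0$. For a suitable constant arrival rate, the Sturmian control does not maximize $\gamma$.*

*Proof.* By Theorem 1, only the Sturmian control could be optimal for all $\theta$. For the second claim, take the arrival rate equal to its effective capacity at the exponent $\theta$ of Theorem 2. Then it has $\gamma\le\theta$, while the competitor has $\gamma>\theta$. ∎

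**Example 1.** At $\alpha=7/15$, the Sturmian control repeats the word $001010101010101$. Appendix B gives a birth–death channel on which it is better to repeat $001101001010101$.

### 4.3 Many Levels

The third theorem identifies the optimum for any number of levels in two regimes. The proof is in Appendix C.

**Theorem 3.** *Conclusions (a)–(c) of Proposition 3 hold in each of the following cases, with thresholds independent of $\pi$.*

*(i) The gain $H_t$ is real valued with a fixed law, $\theta$ is fixed, and each $c_{a+1}-c_a$ is nondecreasing and not almost surely constant. The operator $Q=Q_r$ satisfies $Q_re=re$ for a fixed strictly increasing function $e$ of mean zero and variance one, and has norm $o(r)$ on $\{1,e\}^\perp$ as $r\downarrow0$. The parameter $r>0$ is sufficiently small.*

*(ii) The fading is Gauss–Markov Rayleigh with any fixed gain correlation $r\in(0,1)$. The capacities are $c_a(h)=W\log_2(1+P_ah)$ with $0<P_0<\dots<P_{k-1}$. The exponent $\theta$ is sufficiently large.*

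Case (i) includes power control over Gaussian copula fading and over Gauss–Markov Rayleigh fading, whose eigenvalues are $1,r,r^2,\dots$.

**Remark 2.** Two consecutive values of $X^\pi$ are coupled by the extremely negative copula used in [1]. The optimum goes further, and couples the present countermonotonically with the entire future.

## 5 Concluding Remarks

In the regimes of Theorems 1 and 3, the best dependence structure is determined by the marginal alone. Theorem 2 shows that in general it also depends on the channel and the load.

Three matters are not settled here. The thresholds in Theorems 1 and 3 are not explicit. The channels in Theorem 2 are built for the purpose, and we do not know whether the Sturmian control can lose over Gauss–Markov Rayleigh fading at intermediate exponents. Finally, Theorem 2 says nothing about the remaining null set of duty cycles, which contains the golden section.

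## A Proof of Theorem 1

For $k=2$, a concordant pair yields words $0m0$ and $1m1$ with a common middle word $m$, possibly empty. We call these a *bad pair*. By Proposition 3, it suffices to exclude bad pairs from the support of every minimizer. Short ones are excluded by expanding in $\theta$, and long ones by desubstitution.

### A.1 Contraction

Take $G=Q^{1/2}$ and $r=\|Q-\Pi\|$, and fix $\rho\in(r,1)$. Let $\Omega$ consist of the unit vectors $\varphi$ with $\langle\varphi,\mathbf 1\rangle>0$ and $d(\varphi,\mathbf 1)\le\eta$. Choose $\eta$ so small that all inner products in $\Omega$ are at least $\sqrt c$, where $c<1$ and $c^2>r/\rho$.

Call an injective positive semidefinite operator $A$ *admissible* if it has an eigenvector $u\in\Omega$ for the eigenvalue $\|A\|$ such that
$$d(u,\mathbf 1)\le\frac{(1-\sqrt\rho)\eta}{2},\qquad \sigma(A):=\frac{\|A|_{u^\perp}\|}{c^2\|A\|}\le\rho .$$
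By (1), the actions of $A$ and $A^{1/2}$ on $\Omega$ have Lipschitz constants at most $\sigma(A)$ and $\sqrt{\sigma(A)}$. Both fix $u$, so both map $\Omega$ into itself.

As $\theta\to0$, we have $M_a\to Q$ in norm. This is clear for bounded capacities. For compact $Q$, it follows from the strong convergence $D_a\to I$. So for small $\theta$, both $M_0$ and $M_1$ are admissible, and Assumption 1 holds. Their top eigenvectors tend to $\mathbf 1$.

These two eigenvectors are distinct for small $\theta$. If both were $u$, injectivity would make $D_1Q^{1/2}u$ proportional to $D_0Q^{1/2}u$. Then $c_1-c_0$ would be constant on $\{Q^{1/2}u\ne0\}$. This set has probability tending to one, which contradicts the hypothesis.

### A.2 Short Pairs

**Lemma 1.** *For each $N$ and all sufficiently small $\theta$, no minimizer, for any marginal, has a bad pair with $|m|\le N$ in its support.*

*Proof.* Put $\bar c_a=c_a-\mathbb Ec_a(H_0)$ and $g=\bar c_1-\bar c_0$. Since $d(M_a\mathbf 1,\mathbf 1)=O(\theta)$, contraction places all past and future vectors within $O(\theta)$ of $\mathbf 1$. Rescale them to the form $\mathbf 1+z$ with $z\perp\mathbf 1$.

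We have $\|M_a-Q\|\to0$ and $D_a1=1-\theta c_a+o(\theta)$ in $L^2$. So $M_a$ acts by
$$z\mapsto Qz-\theta Q^{1/2}\bar c_a+o(\theta).$$
Iterating gives, uniformly in $x$,
$$z_L(x)=-\theta\sum_{i\le0}Q^{1/2-i}\bar c_{x_i}+o(\theta),\qquad z_R(x)=-\theta\sum_{j\ge1}Q^{j-1/2}\bar c_{x_j}+o(\theta).$$
With $\xi=x-y$ and $J(n)=\langle g,Q^ng\rangle$, it follows that
$$\Delta(x,y)=-\theta^2\sum_{i\le0<j}\xi_i\xi_jJ(j-i)+o(\theta^2). \tag{5}$$

Let $\omega(\ell)=\langle g,Q^{\ell-1}(I-Q)^2g\rangle$. These numbers are strictly positive and decay exponentially. Summing over finite integer intervals $I$, we have $J(|i-j|)=\sum_{I\ni i,j}\omega(|I|)$. Write $\xi(I)=\sum_{i\in I}\xi_i$.

A crossover reverses the sign of a tail of $\xi$, producing a sequence $\xi'$. By (5), its cost is
$$\frac{\theta^2}{4}\sum_I\omega(|I|)\big(\xi'(I)^2-\xi(I)^2\big)+o(\theta^2).$$
Put $e_I(\xi)=\xi(I)^2$ if $\xi(I)$ is even, and $e_I(\xi)=\xi(I)^2-1$ if it is odd. Then $e_I$ is an integer between $0$ and $|I|^2$. All $e_I$ vanish exactly when the nonzero entries of $\xi$ alternate in sign.

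Suppose the lemma fails along a sequence $\theta\to0$. Align the bad pairs at the origin, and pass to a subsequence along which the two sequences converge. The limiting difference $\xi$ contains a pattern $1,0,\dots,0,1$. Sign changes preserve the parity of $\xi(I)$. So Proposition 2 gives
$$\sum_I\omega(|I|)\big(e_I(\xi')-e_I(\xi)\big)\ge0 \tag{6}$$
whenever $\xi'$ arises from $\xi$ by finitely many tail reversals and possibly a global change of sign.

Choose $\zeta$ with $|\zeta_i|=|\xi_i|$ whose nonzero entries alternate. Let $\xi'=\zeta$ on $[-n,n]$. On each outer half-line, let $\xi'=\pm\xi$, with the sign that matches $\zeta$ at the nonzero site nearest to $[-n,n]$, if there is one. Say that $I$ *straddles* if it meets both $[-n,n]$ and its complement. Then (6) yields
$$\sum_{I\subset[-n,n]}\omega(|I|)e_I(\xi)\le\sum_{I\text{ straddles}}\omega(|I|)e_I(\xi')\le2\sum_\ell\ell^3\omega(\ell). \tag{7}$$
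Hence, for each length, only finitely many intervals have $e_I(\xi)>0$.

Fix $\ell_0$. For large $n$, the nonzero entries of $\xi$ alternate on every straddling interval of length at most $\ell_0$, so $\xi'=\zeta$ on such an interval. The middle sum in (7) is then at most $2\sum_{\ell>\ell_0}\ell^3\omega(\ell)$. Let $n\to\infty$ and then $\ell_0\to\infty$. All $e_I(\xi)$ vanish, which contradicts the pattern $1,0,\dots,0,1$. ∎

### A.3 Desubstitution of Words

Let $\Sigma_0$ be the support of a minimizer, and suppose it contains a bad pair. We define shift-invariant sets $\Sigma_n$ recursively, and stop when $\Sigma_n$ contains both $00$ and $11$.

If $\Sigma_n$ does not contain $11$, let $\tau(0)=0$ and $\tau(1)=01$. Each sequence in $\Sigma_n$ is then parsed into these blocks by cutting before every $0$. Put $\Sigma_{n+1}=\{x':\tau(x')\in\Sigma_n\}$. If instead $00$ is absent, interchange the letters.

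Suppose $11$ is absent. In a bad pair of $\Sigma_n$, the word $m$ begins and ends with $0$, so $m=\tau(m')0$ for some word $m'$. We have
$$\tau(0m'0)\,0=0m0,\qquad \tau(1m'1)=0\,1m1 .$$
Thus $m$ gives a bad pair of $\Sigma_n$ if and only if $m'$ gives a bad pair of $\Sigma_{n+1}$. Moreover, $|m'|<|m|\le2|m'|+1$.

It follows that the procedure stops. If it stops after $n$ steps, then $\Sigma_0$ has a bad pair with $|m|<2^n$. By Lemma 1, we can force $n$ to exceed any prescribed $n_0$ by taking $\theta$ small.

### A.4 Desubstitution of Operators

Let an admissible pair $(A,B)$ represent the letters $0,1$. Normalize both to have norm one, and let $u,v$ be their top eigenvectors. Put $a=\sigma(A)$, $b=\sigma(B)$ and $d=d(u,v)$. To the substitution $\tau$ we associate the pair
$$(A,B'),\qquad B'=A^{1/2}BA^{1/2},$$
and we proceed symmetrically when the letters are interchanged.

*Admissibility is preserved.* The operator $B'$ contracts $\Omega$, so it has an eigenvector $v'\in\Omega$. Its eigenvalue is at least $\langle A^{1/2}v',v\rangle^2\ge c^2$. Also $\|\Lambda^2B'\|\le c^4ab$. So $B'$ has norm at most $c^2ab$ on $v'^\perp$, and $v'$ is the top eigenvector. Since $\|B'\|\ge\langle u,Bu\rangle\ge c$, we obtain $\sigma(B')\le ab$.

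Put $d'=d(u,v')$. Following $v'$ through the three factors of $B'$ gives $d'\le\sqrt a\,\big(d+b(d+\sqrt a\,d')\big)$. Hence
$$d'\le\frac{\sqrt\rho+\sqrt{ab}}{1-ab}\,d .$$
After $n$ steps, the product of the two values of $\sigma$ is at most $\rho^{n+2}$, and the smaller value is at most $\rho^{n+1}$. The factor above is therefore bounded by a sequence tending to $\sqrt\rho$. So the successive distances $d_n$ between the top eigenvectors satisfy $\sum_nd_n\le C(\rho)d_0$.

Each new eigenvector lies at distance $d_{n+1}$ from an old one, and $d_0\to0$ as $\theta\to0$. By induction, for small $\theta$ all the pairs are admissible, whatever the sequence of substitutions.

The distances remain positive. If $v'=u$, injectivity of $A$ makes $u$ an eigenvector of $B$. Then $u=v$, because $B$ has a single fixed point in $\Omega$.

*Costs are preserved.* Let $L',R',\Delta'$ refer to $(A,B')$. Let $x=\tau(x')$, with the cut at $0$ between the images of $x'_0$ and $x'_1$. The identities
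$$AB\,A^{1/2}=A^{1/2}B',\qquad A^{1/2}\,BA=B'A^{1/2}$$
give $R(x)\propto A^{1/2}R'(x')$ and $L'(x')\propto A^{1/2}L(x)$. The positive normalizing factors cancel in the cost. Thus
$$\Delta(\tau x',\tau y')=\Delta'(x',y'). \tag{8}$$

### A.5 Long Pairs

Let $(A,B)$ be the pair at which the procedure stops, after $n$ steps, and let $L,R$ now refer to it. By symmetry, assume $b=\sigma(B)\le\rho^{n+1}$. Choose $x,y\in\Sigma_n$ with $x_0=x_1=0$ and $y_0=y_1=1$. Implied constants below depend only on $\rho$.

The ball in $\Omega$ of radius $2d/(1-\rho)$ about $v$ is invariant under both operators. It therefore contains all past and future vectors. Consequently, $L(y)$ and $R(y)$ are within $O(bd)$ of $v$.

Put $v_i=A^iv/\|A^iv\|$ and $v_\infty=u$. Let $i,j\in\{1,2,\dots,\infty\}$ be the numbers of consecutive zeros of $x$ on the two sides of the cut. Then $L(x)$ and $R(x)$ are within $O(bd)$ of $v_i$ and $v_j$. Since $\|v_i\wedge v\|=O(d)$,
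$$\langle L(x)\wedge L(y),R(x)\wedge R(y)\rangle=\langle v_i\wedge v,v_j\wedge v\rangle+O(bd^2).$$

The first term on the right equals
$$\frac{\operatorname{Cov}(s^i,s^j)}{\|A^iv\|\,\|A^jv\|},$$
where $s$ has the spectral distribution of $A$ at $v$, and $s^\infty$ is the indicator of $\{s=1\}$. This distribution has mass $1-d^2\ge c$ at $1$ and mass $d^2$ in $[0,\rho]$. Both powers are nondecreasing in $s$, and the denominator is at most one. So the term is at least $c(1-\rho)^2d^2$.

Since $d>0$ and $b\le\rho^{n+1}$, the inner product is positive once $n>n_0$, where $n_0$ depends only on $\rho$ and $c$. By (4) and (8), two sequences in $\Sigma_0$ then have a crossover of negative cost. This contradicts Proposition 2.

Finally, choose $\theta_0$ so that A.1, A.4, and Lemma 1 with $N=2^{n_0}$ all apply for $\theta\le\theta_0$. None of these choices depends on $\alpha$. ∎

## B Proof of Theorem 2

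Let a pair of entrywise nonnegative square matrices represent the letters $0,1$. Let $\chi(w)$ be the logarithmic growth rate per letter of the products along a periodically repeated word $w$. Let $\chi(\alpha)$ be the limit of $n^{-1}\mathbb E\log\|\cdot\|$ for products of length $n$ along the Sturmian control.

Say that the pair *beats* $\alpha$ if there are finitely many words $w_i$, with densities of ones $\alpha_i$, and probabilities $p_i$, such that
$$\sum_ip_i\alpha_i=\alpha,\qquad\sum_ip_i\chi(w_i)<\chi(\alpha).$$
We use two facts.

- Beating is preserved if either matrix is multiplied by a positive constant. It is also preserved if small nonnegative matrices are added, because $\chi(\alpha)$ cannot decrease and each $\chi(w_i)$ is continuous.
- If $K=GG^{\mathsf T}$, the pairs $(K,KD)$ and $(G^{\mathsf T}G,G^{\mathsf T}DG)$ have the same growth rates. They are two bracketings of the same products.

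A matrix is *completely positive* if it equals $G^{\mathsf T}G$ for an entrywise nonnegative $G$. Let $\mathcal B$ be the set of $\alpha$ beaten by some pair of completely positive matrices.

### B.1 Six States

On the states $0,\dots,5$, put
$$(g(0),\dots,g(5))=(26,4,4,1,1,0),\qquad D=\operatorname{diag}(e^{-\theta g}).$$
Let $K$ be tridiagonal with off-diagonal entries $1$ and diagonal entries $3$, except that $K(0,0)=3e^{11\theta}$. It is the sum of a positive diagonal matrix and the rank-one matrices $(\delta_x+\delta_{x+1})(\delta_x+\delta_{x+1})^{\mathsf T}$. So it is positive definite and completely positive.

Expand the products for $(K,KD)$ over paths with $|x_{t+1}-x_t|\le1$. This gives
$$\theta V\le\chi\le\theta V+\log9,$$
where $V$ is the maximal score per slot, and the score of a path is
$$11\,\#\{t:x_t=x_{t+1}=0\}-\sum_{t:\,w_t=1}g(x_t).$$

Call $\{t,t+1\}$ a *rest* if $x_t=x_{t+1}=0$. Since $g$ is nonincreasing, the best path with prescribed rests has $x_t$ equal to the distance from $t$ to the nearest rest, truncated at $5$. So each rest earns $11$. A letter $1$ at distance $1$ or $2$ from the nearest rest is charged $4$, and one at distance $3$ or $4$ is charged $1$.

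If a letter $1$ lies in a rest, delete the at most two rests containing it. This loses at most $22$ and saves at least $26-4$. Hence rests need only be placed on factors $00$.

*The Sturmian control.* Let $4/9\le\alpha<1/2$. There is no factor $11$, and every window of length $9$ contains at least four ones. So the sequence is a concatenation of blocks $0(01)^j$ with $j\ge4$. The factor $00$ has frequency $1-2\alpha$. Within distance $4$ of it, the ones lie at distances $1$ and $3$ on each side. Each rest thus gains at least $11-10=1$, and $V\ge1-2\alpha$.

Equality holds for the word $001010101$ of density $4/9$, since no letter is charged by two rests. It also holds for the word $01$, which has no factor $00$.

*The competitor.* Let $w=001101001010101$, of density $7/15$, occupy the positions $0,\dots,14$ and be repeated. The possible rests in this period are $\{0,1\}$ and $\{6,7\}$. They can charge only the ones at $-3,-1,2,3,5,8,10$, and no other rest can charge these.

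| Rests used | Charges at $-3,-1,2,3,5,8,10$ | Score |
|---|---|---|
| $\{0,1\}$ | $1,4,4,4,1,0,0$ | $11-14=-3$ |
| $\{6,7\}$ | $0,0,1,1,4,4,1$ | $11-11=0$ |
| both | $1,4,4,4,4,4,1$ | $22-22=0$ |

Thus $V=0$ for $w$, which is $1/15$ below the Sturmian bound at its density.

Every $\alpha\in(4/9,1/2)$ is a mixture of $7/15$, with some weight $p>0$, and one of $4/9$ and $1/2$. The corresponding mixture of words has average $V$ equal to $1-2\alpha-p/15$. So $(K,KD)$ beats $\alpha$ when $\theta>15p^{-1}\log9$. By rebracketing, $(4/9,1/2)\subset\mathcal B$.

### B.2 Other Duty Cycles

Interchanging the letters shows that $\mathcal B$ is invariant under $\beta\mapsto1-\beta$. We show that it is also invariant under $\beta\mapsto\beta/(1+\beta)$.

Let $(A,B)=(G_0^{\mathsf T}G_0,G_1^{\mathsf T}G_1)$ beat $\beta$, with $G_0,G_1$ nonnegative. Put
$$G=\begin{pmatrix}G_0\\ \varepsilon G_1\end{pmatrix},\qquad K=GG^{\mathsf T},\qquad D=\begin{pmatrix}0&0\\0&\varepsilon^{-2}I\end{pmatrix}. \tag{9}$$
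Then $G^{\mathsf T}G=A+\varepsilon^2B$ and $G^{\mathsf T}DG=B$. So $(K,KD)$ beats $\beta$ for small $\varepsilon$.

The product for $(K,KD)$ along a word $w$ is the product for $(K,D)$ along $\tau(w)$, where $\tau(0)=0$ and $\tau(1)=01$. This substitution maps Sturmian sequences of density $\beta$ to Sturmian sequences of density $\beta/(1+\beta)$ [14]. Give $\tau(w_i)$ the weight $p_i(1+\alpha_i)/(1+\beta)$. Both sides of the defining inequality are then divided by $1+\beta$. Hence the completely positive pair $(K,D)$ beats $\beta/(1+\beta)$.

The map $\beta\mapsto\beta/(1+\beta)$ raises the first partial quotient by one. The map $\beta\mapsto1/(1+\beta)$, which also preserves $\mathcal B$, inserts a new first partial quotient $1$. For every $t>4$, B.1 gives
$$[0;2,t]\in\mathcal B,\qquad [0;1,1,t]=1-[0;2,t]\in\mathcal B.$$
From these, the two maps generate every $[0;a_1,\dots,a_{n-1},t]$ with $n\ge2$, except those with $n=2$ and $a_1=1$. The exceptions exceed $1/2$. So $\mathcal B$ contains all duty cycles in the theorem.

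### B.3 Realization as a Channel

Let a completely positive pair $(A,B)$ beat $\alpha$. Take $G$ and $K$ as in (9), but now let $D=\operatorname{diag}(\varepsilon^4I,I)$. Then
$$G^{\mathsf T}G=A+\varepsilon^2B,\qquad G^{\mathsf T}DG=\varepsilon^2(B+\varepsilon^2A).$$
So $(K,KD)$ beats $\alpha$ for small $\varepsilon$. Add to $K$ a small positive definite matrix with positive entries, which preserves this. For $4/9<\alpha<1/2$, use instead the matrices $K,D$ of B.1.

Let $K\varphi=\Lambda\varphi$ with $\varphi>0$ and $\|\varphi\|=1$. Define
$$Q(x,y)=\frac{K(x,y)\varphi(y)}{\Lambda\varphi(x)},\qquad c_0=0,\qquad e^{-\theta c_1(x)}=D(x,x).$$
The chain is irreducible and reversible with respect to $\varphi^2$. Its eigenvalues are positive, and $c_1$ is nonnegative and nonconstant. So Theorem 1 applies to it. In the case of B.1, it is a birth–death chain with $c_1=g$.

We have
$$Z(w)=\Lambda^{-n}\varphi^{\mathsf T}KD^{w_1}\cdots KD^{w_n}\varphi ,$$
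which is within constant factors of $\Lambda^{-n}$ times the norm of the product. By Jensen's inequality, the Sturmian control has $\kappa_X(\theta)\ge\chi(\alpha)-\log\Lambda$.

Let $n$ be a large common multiple of the lengths of the $w_i$. With probability $p_i$, let $W$ be $w_i$ repeated to length $n$. The concatenation of $W$, as defined in the proof of Proposition 1, has duty cycle $\alpha$. Submultiplicativity of the norm gives it
$$\kappa_X(\theta)\le\sum_ip_i\chi(w_i)-\log\Lambda+o(1),\qquad n\to\infty .$$
This is strictly smaller than the Sturmian value for large $n$. ∎

## C Proof of Theorem 3

Multiplying an operator $M_a$ by a positive constant affects neither Assumption 1 nor the costs. We show below that, after such a rescaling, both cases have the following form as a parameter $\varepsilon$ tends to $0$.

There are fixed orthonormal vectors $e_0,e_1$ with $\langle\mathbf 1,e_0\rangle>0$. Let $\Gamma$ fix $e_0$ and multiply $e_0^\perp$ by $\varepsilon$. Then
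$$M_a=\Gamma\big(N_a+o(1)\big)\Gamma,\qquad N_a=\begin{pmatrix}1&m_a\\m_a&v_a\end{pmatrix}\oplus0, \tag{10}$$
where the $2\times2$ block acts on the span of $e_0,e_1$, and the error is in operator norm. The constants satisfy $v_a>m_a^2$ and $m_0>\dots>m_{k-1}$.

### C.1 An Invariant Cone

Let $\Omega$ consist of $\mathbf 1$ and a small fixed closed neighborhood of $e_0$ in the unit sphere. Uniformly for $\varphi\in\Omega$, (10) gives
$$M_a\varphi=\langle\varphi,e_0\rangle\,\Gamma\big(e_0+m_ae_1+o(1)\big).$$
Put $f=e_0\wedge e_1$. The operator $\varepsilon^{-1}\Lambda^2\Gamma$ converges in norm to the projection onto $e_0\wedge e_0^\perp$. Hence, for $\varphi,\psi\in\Omega$,
$$\Lambda^2M_a=\varepsilon^2\big((v_a-m_a^2)\,f\otimes f+o(1)\big),$$
$$M_a\varphi\wedge M_b\psi=\varepsilon\langle\varphi,e_0\rangle\langle\psi,e_0\rangle\big((m_b-m_a)f+o(1)\big).$$
For small $\varepsilon$, each $M_a$ maps $\Omega$ into itself, and by (1) it is a contraction. So Assumption 1 holds.

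Let $\mathcal K=\{\zeta:\langle\zeta,f\rangle>0.9\|\zeta\|\}$. Any two elements of this cone have positive inner product. For small $\varepsilon$, every $\Lambda^2M_a$ preserves $\mathcal K$, and $M_a\varphi\wedge M_b\psi\in\mathcal K$ whenever $a>b$.

Let $(x,y)$ be concordant. Since $x_0>y_0$, we have $L(x)\wedge L(y)\in\mathcal K$. At the first future position where the sequences differ, $x$ has the larger letter. Applying the operators of the common prefix gives $R(x)\wedge R(y)\in\mathcal K$. By (4), $\Delta(x,y)<0$. Propositions 2 and 3 now give the theorem, once (10) is verified.

### C.2 Weak Correlation

In case (i), take $G=Q^{1/2}$, $e_0=1$, $e_1=e$ and $\varepsilon=\sqrt r$. Then
$$Q^{1/2}=\Gamma\big(\Pi+e\otimes e+o(1)\big).$$
Divide $M_a$ by $\mathbb Ee^{-\theta c_a(H_0)}$. Then (10) holds, with $m_a$ and $v_a$ the first two moments of $e$ under the law of $H_0$ tilted by $e^{-\theta c_a}$.

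We have $v_a>m_a^2$ because $e$ is not constant. Passing from $a$ to $a+1$ tilts further by a nonincreasing, nonconstant function. Since $e$ is strictly increasing, $m_{a+1}<m_a$.

### C.3 Large Exponents

In case (ii), normalize the mean gain to one and absorb $W/\log2$ into $\theta$. Put $s=1-r$. We use the classical series form of the joint law of two consecutive gains [18]. Let $\mathbb P(\nu=n)=sr^n$ for $n\ge0$. Given $\nu=n$, the two gains are independent gamma variables with shape $n+1$ and scale $s$. Given $H_0=h$, the variable $\nu$ is Poisson with mean $rh/s$.

Take $G\varphi(h)=\mathbb E[\varphi(\nu)\mid H_0=h]$, and let $e_n$ be the normalized indicator of $\{\nu=n\}$. Then $\langle\mathbf 1,e_0\rangle=\sqrt s$, and
$$\langle e_i,M_ae_j\rangle=\frac1s\int_0^\infty(1+P_ah)^{-\theta}e^{-(1+r)h/s}\,\frac{(\sqrt r\,h/s)^{i+j}}{i!\,j!}\,dh .$$
For fixed $n$ and $\beta\ge0$, the substitution $h=y/\theta$ and dominated convergence give
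$$\int_0^\infty h^ne^{-\beta h}(1+Ph)^{-\theta}\,dh\sim\frac{n!}{(\theta P)^{n+1}},\qquad\theta\to\infty .$$
Divide $M_a$ by $\langle e_0,M_ae_0\rangle$, and put $\varepsilon=\sqrt r/(s\theta)$. The $2\times2$ block then has the form (10), with
$$m_a=1/P_a,\qquad v_a=2/P_a^2 .$$

For the remaining block, use $\sum_{i\ge2}z^{2i}/(i!)^2\le z^4e^{2z}$ and $1+r\ge2\sqrt r$. These show that the compression of the rescaled $M_a$ to $\{e_0,e_1\}^\perp$ has trace $O(\theta^{-4})=o(\varepsilon^2)$. Thus the corresponding block of $\Gamma^{-1}M_a\Gamma^{-1}$ tends to zero. Since this operator is positive semidefinite, its off-diagonal blocks tend to zero as well. This proves (10). ∎
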